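# A Short Convergence Proof for an Implicit Scheme of Sunthrayuth and Kumam When One Step Size Is Below Its Maximum, with a Counterexample When Both Are Maximal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunthrayuth and Kumam stated a strong convergence theorem for an implicit viscosity scheme that combines mixed equilibrium problems, a system of variational inclusions, and a nonexpansive semigroup. The scheme has viscosity weights $\alpha_n\to0$ and two step sizes $0<\rho_j\le\bar\rho_j$. For every pair $(\rho_1,\rho_2)\ne(\bar\rho_1,\bar\rho_2)$ we derive convergence from one inequality, under weaker hypotheses and with the rate $O(\alpha_n)$. The iterates exist for large $n$ if the viscosity mapping is continuous, as the original proof tacitly assumes. At the remaining pair the theorem is false, by a counterexample in the plane. For continuous viscosity mappings and positive weights, we characterize the operators for which it holds there for all admissible parameters.

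## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $F(T)$ for the fixed point set of a mapping $T$. Given $\Theta:H\times H\to\mathbb R$ and $\varphi:H\to\mathbb R$, the *mixed equilibrium problem* has the solution set

$$\mathrm{MEP}(\Theta,\varphi)=\{x\in H:\Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \ \forall z\in H\}.\tag{1.1}$$

A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. A mapping $f:H\to H$ is *pseudocontractive* if

$$\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2\quad\forall x,y\in H.\tag{1.2}$$

It is *$\phi$-strongly pseudocontractive* if (1.2) still holds after $\phi(\|x-y\|)\|x-y\|$ is subtracted on the right, where $\phi$ is continuous and strictly increasing with $\phi(0)=0$.

**Definition 1.1.** A *nonexpansive semigroup* $\mathcal S=\{T(t):t\ge0\}$ consists of $1$-Lipschitz self-mappings of $H$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits $t\mapsto T(t)x$. Its common fixed point set is $F(\mathcal S)$, and its means are

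$$S_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.$$

**Definition 1.2.** For $c,d>0$, a mapping $B:H\to H$ is *relaxed $(c,d)$-cocoercive* if

$$\langle Bx-By,x-y\rangle\ge-c\|Bx-By\|^2+d\|x-y\|^2\quad\forall x,y\in H.$$

For $j=1,2$, let $M_j$ be maximal monotone, let $B_j$ be $L_j$-Lipschitz and relaxed $(c_j,d_j)$-cocoercive, and let

$$0<\rho_j\le\bar\rho_j:=2(d_j-c_jL_j^2)/L_j^2.\tag{1.3}$$

The associated *system of quasivariational inclusions* is

$$0\in x^*-y^*+\rho_1(B_1y^*+M_1x^*),\qquad 0\in y^*-x^*+\rho_2(B_2x^*+M_2y^*).\tag{1.4}$$

Sunthrayuth and Kumam [1, Theorem 3.2] stated that the implicit scheme (3.1) below converges strongly to a common solution of finitely many problems (1.1), the system (1.4), and the fixed point problem for $\mathcal S$. Their argument proves boundedness and a series of asymptotic regularity estimates. It then identifies weak cluster points by an ergodic lemma, demiclosedness, and semicontinuity.

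Saeidi [2] observed that $I-\rho B$ is a strict contraction for such a mapping $B$ when $0<\rho<\bar\rho$, so that several published common solution sets are singletons. Agarwal, Soori, and O'Regan [3, 4] used this to shorten proofs for related schemes, and [4] applies it to a system of variational inequalities. These are the closest earlier works that we know, and the singleton observation is theirs. The proofs in [3, 4] take the limit $\|Bx_n-Bp\|\to0$ from the original papers and shorten what follows it. Applied to [1], that method would still need the estimates leading to [1, (3.50)].

In this paper we apply the standard error bound for a strongly monotone equation directly to the equation that defines $x_n$. No preliminary boundedness, asymptotic regularity, subsequence, or ergodic lemma is needed. The whole argument consists of Lemmas 2.2 and 3.1 and the proof of Theorem 3.2. Its only outside ingredient is Minty's theorem, which is already needed to define the resolvents in the scheme.

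The theorem of [1] cannot be proved exactly as printed, and our version differs from it in two necessary ways.

1. We exclude the single pair $(\rho_1,\rho_2)=(\bar\rho_1,\bar\rho_2)$, where the statement is false (Example 3.4). Theorem 3.5 determines what remains true there when $f$ is continuous and $\alpha_n>0$.
2. For the existence of the iterates we assume that $f$ is continuous. The proof in [1] uses this without listing it, and existence can fail otherwise (Remark 3.3). The convergence assertion of Theorem 3.2 does not need it.

## 2. Preliminaries

**Proposition 2.1** (Minty [5]). *If $M:H\to2^H$ is maximal monotone and $\rho>0$, then $J_{(M,\rho)}=(I+\rho M)^{-1}$ is single-valued, nonexpansive, and defined on all of $H$.*

In particular, a continuous $\Phi:H\to H$ satisfying $\langle\Phi x-\Phi y,x-y\rangle\ge m\|x-y\|^2$ with $m>0$ is bijective. Indeed, $M=\Phi/m-I$ is continuous and monotone. It is maximal, because if $\langle v-My,x-y\rangle\ge0$ for all $y$, then taking $y=x+s(v-Mx)$ and letting $s\downarrow0$ gives $v=Mx$.

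Fix $N\ge1$. For $k=1,\dots,N$, let $\Theta_k,\varphi_k$ be as in (1.1), let $\eta_k:H\times H\to H$, let $K_k:H\to\mathbb R$ be differentiable, and let $r_{k,n}>0$. Following [1, 6], denote by $V_{k,n}x$ the solution $y$ of

$$\Theta_k(y,z)+\varphi_k(z)-\varphi_k(y)+\frac1{r_{k,n}}\langle K_k'(y)-K_k'(x),\eta_k(z,y)\rangle\ge0\quad\forall z\in H.\tag{2.1}$$

Put

$$Q_j=J_{(M_j,\rho_j)}(I-\rho_jB_j),\qquad Q=Q_1Q_2,$$

$$E=\bigcap_{k=1}^N\mathrm{MEP}(\Theta_k,\varphi_k),\qquad\Omega=F(\mathcal S)\cap E\cap F(Q).$$

Our standing assumptions are the following. Each is contained in the hypotheses of [1, Theorem 3.2].

- **(A1)** $\mathcal S$ is a nonexpansive semigroup, $M_j,B_j,\rho_j$ are as in (1.3), and $\Omega\ne\emptyset$.
- **(A2)** Each $V_{k,n}$ is a single-valued nonexpansive mapping of $H$ into $H$.
- **(A3)** $f$ is pseudocontractive, $A$ is bounded and linear, $u\in H$, and $\mu,\gamma>0$.
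- **(A4)** $\alpha_n,\beta_n\in[0,1]$, $t_n>0$, $\alpha_n\to0$, and $\limsup\beta_n<1$.

The other hypotheses of that theorem are listed next. Our Theorem 3.2 uses none of them.

- **(B1)** $\varphi_k$ is convex and lower semicontinuous. Also $\Theta_k(x,x)=0$ and $\Theta_k(x,y)+\Theta_k(y,x)\le0$, and $\Theta_k(\cdot,y)$ is concave, convex, and continuous.
- **(B2)** $\|\eta_k(x,y)\|\le\sigma_k\|x-y\|$ and $\eta_k(x,y)=-\eta_k(y,x)$. The mapping $\eta_k$ is affine in its first variable and weakly sequentially continuous in its second.
- **(B3)** $K_k(y)-K_k(x)-\langle K_k'(x),\eta_k(y,x)\rangle\ge\frac{\mu_k}2\|x-y\|^2$. The derivative $K_k'$ is weak-to-strong continuous and $\nu_k$-Lipschitz, with $\mu_k\ge\sigma_k\nu_k>0$.
- **(B4)** For all $k,n,x$ there is a point $z$ for which the left side of (2.1) is negative for all $y$ outside a bounded set.
- **(B5)** $V_{k,n}$ is firmly nonexpansive and $\liminf_n r_{k,n}>0$.
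- **(B6)** $A$ is strongly positive with coefficient $\bar\gamma$, and $\gamma<1+\mu\bar\gamma$.
- **(B7)** $f$ is $\phi$-strongly pseudocontractive with $\phi(t)\to\infty$ as $t\to\infty$. Moreover $\liminf\beta_n>0$ and $t_n\to\infty$.

We have corrected evident misprints in [1]. In particular, the arguments of $\eta_k$ in (B3) are in the usual order, that of [1, (2.5)].

The first estimate in the next proof is classical and also appears in [1, 2].

**Lemma 2.2.** *Assume (A1), (A2), and $t_n>0$. Put*

$$W_n=S_{t_n}QV_{N,n}\cdots V_{1,n},\qquad\kappa_j=\max\{0,\,1-\rho_jL_j^2(\bar\rho_j-\rho_j)\}^{1/2},\qquad\kappa=\kappa_1\kappa_2\le1.$$

*Then $Q$ and $W_n$ are $\kappa$-Lipschitz, and $\kappa<1$ unless $(\rho_1,\rho_2)=(\bar\rho_1,\bar\rho_2)$. Each $V_{k,n}$ fixes every point of $E$, and $W_n$ fixes every point of $\Omega$.*

*Proof.* With $v=x-y$ and $w=B_jx-B_jy$,

$$\|v-\rho_jw\|^2\le(1-2\rho_jd_j)\|v\|^2+(2\rho_jc_j+\rho_j^2)\|w\|^2\le\kappa_j^2\|v\|^2.$$

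So $I-\rho_jB_j$ is $\kappa_j$-Lipschitz, and all other factors of $Q$ and $W_n$ are nonexpansive. If $p\in E$, then $y=p$ solves (2.1) for $x=p$, so $V_{k,n}p=p$. A point of $\Omega$ is also fixed by $Q$ and $S_{t_n}$. □

## 3. Main Results

The scheme of [1] is

$$\begin{gathered}u_n^{(0)}=x_n,\qquad u_n^{(k)}=V_{k,n}u_n^{(k-1)}\quad(1\le k\le N),\qquad y_n=Q_2u_n^{(N)},\\ x_n=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)S_{t_n}Q_1y_n.\end{gathered}\tag{3.1}$$

Discard the finitely many $n$ with $\beta_n=1$, and put

$$\lambda_n=\frac{\alpha_n}{1-\beta_n},\qquad G=I+\mu A,\qquad m_n=1-\lambda_n\gamma-\kappa\|I-\lambda_nG\|.$$

Then (3.1) says that $x_n=R_nx_n$, where

$$R_nx=\lambda_n(u+\gamma f(x))+(I-\lambda_nG)W_nx.\tag{3.2}$$

**Lemma 3.1.** *Assume (A1)–(A4). Every solution $x_n$ of (3.1) satisfies*

$$m_n\|x_n-z\|\le\|R_nz-z\|\quad\forall z\in H.\tag{3.3}$$

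*If $m_n>0$ and $f$ is continuous, then (3.1) has exactly one solution.*

*Proof.* By (1.2) and Lemma 2.2,

$$\langle(I-R_n)x-(I-R_n)z,\,x-z\rangle\ge m_n\|x-z\|^2.$$

Taking $x=x_n$ and using the Cauchy–Schwarz inequality gives (3.3). If $m_n>0$ and $f$ is continuous, then $I-R_n$ is bijective, as noted after Proposition 2.1. □

**Theorem 3.2.** *Assume (A1)–(A4) and $(\rho_1,\rho_2)\ne(\bar\rho_1,\bar\rho_2)$. Then $\Omega$ consists of one point $x^*$, and the following hold.*

*(i) Every sequence that satisfies (3.1) for large $n$ converges strongly to $x^*$. More precisely, for large $n$,*

$$\|x_n-x^*\|\le\frac{\lambda_n}{m_n}\,\|u+\gamma f(x^*)-Gx^*\|=O(\alpha_n).\tag{3.4}$$

*(ii) If $f$ is continuous, then (3.1) has exactly one solution for each large $n$.*

*(iii) The point $x^*$ is the unique solution in $\Omega$ of*

$$\langle u+\gamma f(x^*)-(I+\mu A)x^*,\,z-x^*\rangle\le0\quad\forall z\in\Omega.\tag{3.5}$$

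*If $h'=\gamma f$, it is also the unique solution of*

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{3.6}$$

*The pair $(x^*,Q_2x^*)$ is the unique solution of (1.4).*

*Proof.* Take $x^*\in\Omega$. Since $\kappa<1$, the mapping $Q$ has no other fixed point, so $\Omega=F(Q)=\{x^*\}$. By (A4), $\lambda_n=O(\alpha_n)\to0$, and hence $m_n\to1-\kappa>0$. Since $W_nx^*=x^*$,

$$R_nx^*-x^*=\lambda_n\big(u+\gamma f(x^*)-Gx^*\big).$$

Lemma 3.1 with $z=x^*$ now gives (i) and (ii).

The assertions about (3.5) and (3.6) hold because $\Omega=\{x^*\}$. By the definition of the resolvents, a pair $(x,y)$ solves (1.4) exactly when $x=Q_1y$ and $y=Q_2x$, that is, when $x\in F(Q)$ and $y=Q_2x$. This proves (iii). □

The rest of the paper concerns the two restrictions in this theorem and is not needed for its proof.

**Remark 3.3.** (a) The proof in [1] also discards initial indices: it takes $A$ self-adjoint and assumes $\lambda_n(1+\mu\|A\|)\le1$. Under these conditions and (B6), we have $\|I-\lambda_nG\|\le1-\lambda_n(1+\mu\bar\gamma)$, so $m_n>0$ whenever $\kappa<1$. Thus (ii) and the inequality in (3.4) hold at every such index.

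(b) Continuity cannot be dropped from (ii). On $H=\mathbb R$ take $T(t)=V_{k,n}=B_j=I$, $M_j=0$, $\rho_j=1$, and $u=0$, so that $W_n=0$. Let $f(x)=1$ for $x\le0$ and $f(x)=-1$ for $x>0$. This $f$ is $\phi$-strongly pseudocontractive with $\phi(t)=t$. However, $x=\lambda_n\gamma f(x)$ has no solution when $\alpha_n>0$.

The passage from (3.49) to (3.50) in [1] divides by $\rho_j(\bar\rho_j-\rho_j)$, so it fails as soon as one step size is maximal. Theorem 3.2 recovers the conclusion when exactly one is maximal. When both are, the conclusion itself can fail.

**Example 3.4.** *There are data satisfying (A1)–(A4) and (B1)–(B7), with $\rho_j=\bar\rho_j$ for $j=1,2$, $f$ continuous, and $\alpha_n>0$, for which $x_n$ converges to a point outside $\Omega$.*

Let $H=\mathbb C$, regarded as the Euclidean plane. Take $N=1$, $\Theta_1=0$, $\varphi_1=0$, $K_1(x)=|x|^2/2$, $\eta_1(x,y)=x-y$, and $r_{1,n}=1$. Then $V_{1,n}=I$ and $E=H$. Conditions (B1)–(B5) hold with $\mu_1=\sigma_1=\nu_1=1$ and with $z=x$ in (B4).

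*The inclusions.* Let $b=e^{i\pi/8}$, $M_j=0$, and $B_jz=bz$. We may take $L_j=1$, $c_j=1/20$, and $d_j=c_j+\cos(\pi/8)$. Put $\rho_j=\bar\rho_j=b+\bar b$. Then $1-\rho_jb=-b^2$, so $Qz=b^4z=iz$ and $F(Q)=\{0\}$.

*The semigroup.* Let $a$ be the continuous $2\pi$-periodic function with $a(0)=0$ and slopes $1,0,-1,0$ on the four successive quarters of $[0,2\pi]$. Define

$$Pz=\min\{\operatorname{Re}z,0\}+i\min\{\operatorname{Im}z,0\},\qquad X(z)=Pz+i\,a(\arg z)\,z,\qquad X(0)=0.$$

The field $X$ is continuous. In each open quadrant, with $\theta=\arg z$ and $\tau=iz/|z|$,

$$X'(z)v=P'(z)v+i\,a(\theta)v+a'(\theta)\langle\tau,v\rangle\tau.$$

This derivative is uniformly bounded, and

$$\langle X'(z)v,v\rangle=\langle P'(z)v,v\rangle+a'(\theta)\langle\tau,v\rangle^2\ge0.$$

Indeed, $P'(z)$ is positive semidefinite, and $a'$ is negative only in the third quadrant, where $a'=-1$ and $P'(z)=I$. Integrating along segments not contained in an axis, and then using continuity, shows that $X$ is Lipschitz and monotone on $H$. Hence the flow of $\dot z=-X(z)$ is a nonexpansive semigroup $\mathcal S$. It fixes $0$, so $\Omega=\{0\}$.

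In the closed first quadrant $X(z)=i\theta z$. Therefore $T(s)(i)=\exp(i\frac\pi2e^{-s})$, and

$$|S_tQ(1)-1|\le\frac1t\int_0^t\frac\pi2e^{-s}\,ds\le\frac\pi{2t}.\tag{3.7}$$

*The iterates.* Take $A=I$, $\mu=\gamma=\bar\gamma=1$, $f=0$, $\phi(t)=t$, $u=2$, $\alpha_n=1/(4n)$, $\beta_n=1/2$, and $t_n=n^2$. All the hypotheses hold, and (3.1) becomes

$$x_n=\frac1n+\Big(1-\frac1n\Big)S_{n^2}Qx_n.$$

The right side is a strict contraction of $x_n$, so there is exactly one solution. By (3.7),

$$|x_n-1|\le\Big(1-\frac1n\Big)|x_n-1|+\frac\pi{2n^2}.$$

Thus $|x_n-1|\le\pi/(2n)$, and $x_n\to1\notin\Omega$. □

In this example the semigroup undoes the action of $Q$ on the point $1$. We now show that such points are the only obstruction. Put

$$\Omega'=\Big\{q\in E:\liminf_{t\to\infty}\|S_tQq-q\|=0\Big\}\supseteq\Omega.$$

The proof of part (i) below follows the usual pattern for implicit schemes, which goes back to Browder [7] and is also used in [1, 8].

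**Theorem 3.5.** *Fix data satisfying (A1), (A2), and (B1)–(B6), with $\mu,\gamma>0$; both step sizes may be maximal. Call a choice of $u,f,\alpha_n,\beta_n,t_n$ admissible if (A3), (A4), and (B7) hold, $f$ is continuous, and $\alpha_n>0$. For each admissible choice, (3.1) has exactly one solution for large $n$. Moreover:*

*(i) If $\Omega'=\Omega$, then for every admissible choice $x_n$ converges to the unique solution $x^*\in\Omega$ of (3.5), and $(x^*,Q_2x^*)$ solves (1.4). If $A$ is self-adjoint and $h'=\gamma f$, then $x^*$ is the unique solution of (3.6).*

*(ii) If $q\in\Omega'\setminus\Omega$, then $x_n\to q$ for some admissible choice.*

*Proof.* Put $g=1+\mu\bar\gamma$, $\delta=g-\gamma>0$, and $Dx=Gx-\gamma f(x)-u$. For small $\lambda>0$ we have $\|I-\lambda G\|^2\le1-2\lambda g+\lambda^2\|G\|^2$, and hence $\|I-\lambda G\|\le1-\lambda g+\lambda^2\|G\|^2/2$. So for large $n$,

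$$\|I-\lambda_nG\|\le1,\qquad m_n\ge\delta\lambda_n/2>0.\tag{3.8}$$

Lemma 3.1 gives existence and uniqueness. It also gives $\|x_n-p\|\le2\|Dp\|/\delta$ for a fixed $p\in\Omega$.

(i) The hypotheses force $\dim H<\infty$. To see this, add the inequalities (B3) for $(x,y)$ and $(y,x)$ and use (B2), obtaining

$$\mu_1\|x-y\|\le\sigma_1\|K_1'(x)-K_1'(y)\|.$$

An infinite orthonormal sequence would then contradict the weak-to-strong continuity of $K_1'$ at $0$.

Since $D$ is $\delta$-strongly monotone, (3.5) has at most one solution in $\Omega$. As $\{x_n\}$ is bounded, it suffices to show that each cluster point $q$ is such a solution. Pass to a subsequence with $x_n\to q$, and put $w_n=W_nx_n$. Then $\|w_n-p\|\le\|u_n^{(N)}-p\|\le\|x_n-p\|$, and

$$x_n-w_n=\lambda_n(u+\gamma f(x_n)-Gw_n)\to0.\tag{3.9}$$

Firm nonexpansiveness gives $\|u_n^{(k)}-u_n^{(k-1)}\|^2\le\|u_n^{(k-1)}-p\|^2-\|u_n^{(k)}-p\|^2$. Summing over $k$,

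$$\sum_{k=1}^N\|u_n^{(k)}-u_n^{(k-1)}\|^2\le\|x_n-p\|^2-\|w_n-p\|^2\to0.$$

Hence $u_n^{(k)}\to q$ for all $k$. In (2.1) with $x=u_n^{(k-1)}$ and $y=u_n^{(k)}$, the last term tends to zero by (B2), (B3), and (B5). Taking upper limits and using (B1) gives $q\in E$. Also

$$\|S_{t_n}Qq-q\|\le\|q-u_n^{(N)}\|+\|w_n-q\|\to0,$$

so $q\in\Omega'=\Omega$.

For $z\in\Omega$, the inequality $\|w_n-z\|\le\|x_n-z\|$ implies $\langle x_n-w_n,x_n-z\rangle\ge0$. Substitute (3.9), divide by $\lambda_n$, and pass to the limit. The result is $\langle Dq,z-q\rangle\ge0$, which is (3.5). Thus the whole sequence converges to $x^*=q$, and $Qx^*=x^*$ gives (1.4).

If $A$ is self-adjoint and $h'=\gamma f$, the objective $\Psi$ in (3.6) has gradient $D$. For $z\in\Omega$ it follows that

$$\Psi(z)-\Psi(x^*)=\int_0^1\langle D(x^*+s(z-x^*)),z-x^*\rangle\,ds\ge\frac\delta2\|z-x^*\|^2.$$

(ii) Take $f=0$, $u=Gq$, $\beta_n=1/2$, and $\alpha_n=1/(2n)$, so that $\lambda_n=1/n$. Choose $t_n\ge n$ with $\|S_{t_n}Qq-q\|\le n^{-2}$. Since $q\in E$,

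$$R_nq-q=(I-\lambda_nG)(S_{t_n}Qq-q).$$

By (3.3) and (3.8), $\|x_n-q\|\le2/(\delta n)$ for large $n$. □
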